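# A PHASE TRANSITION IN MINIMAX ESTIMATION OF A RESTRICTED BINOMIAL PROBABILITY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A binomial probability $p$ is known to lie in a fixed interval $[a,b]$, where $0<a<\frac12$ and $1-a<b\le1$. It is to be estimated with squared error as loss. It is shown that the large-sample behavior of the exact minimax estimate changes abruptly at the interior point $1-a$. For $a<p<1-a$ the estimate is asymptotically normal, and it approaches the unrestricted minimax estimate at an exponential rate, which is determined. For $1-a<p<b$ it is not asymptotically normal along any subsequence. In this second range the least favorable distributions remain discrete on the scale $n^{-1/2}$, and the risk fluctuates on that scale.

**2. Introduction.** Let $X$ be the number of successes in $n$ independent trials with success probability $p=1-q$. Hodges and Lehmann [1], who credit the priority to Rubin, showed that the minimax estimate of $p$ for squared error is

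$$\delta^0(X)=\frac{X+\frac12\sqrt n}{n+\sqrt n}.\tag{2.1}$$

It is the Bayes estimate for a beta distribution and has the constant risk $M^0=\frac14(1+\sqrt n)^{-2}$. They worked out such examples partly in order to judge the minimax principle by its products, and they observed that in large samples (2.1) is inferior to $X/n$ except near $p=\frac12$. The defect is simply a bias: $\sqrt n(\delta^0-p)$ tends in law to $N(\frac12-p,\,pq)$.

Exact minimax estimates can seldom be written down, and one would like to know whether those that cannot behave equally simply. We shall show that they need not, even in the same problem. It is enough to exclude an arbitrarily short interval at one end of the parameter space.

Throughout the paper $a$ and $b$ are fixed, with

$$0<a<\tfrac12,\qquad 1-a<b\le1.\tag{2.2}$$

Up to interchange of $p$ and $q$, this covers every interval that has $\frac12$ in its interior and is not symmetric about it. Let $\delta=\delta_n$ be the minimax estimate for $a\le p\le b$, let $R$ be its risk function, and let $\Pi$ be any least favorable distribution.

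THEOREM 2.1. *Assume (2.2).*

(i) *If $a<p<1-a$, then $\sqrt n(\delta-p)$ tends in law to $N(\frac12-p,\,pq)$, and*

$$\max_{|x-np|\le n^{5/6}}|\delta(x)-\delta^0(x)|=\Big[\frac{a(1-a)}{pq}\Big]^{(\frac14+o(1))\sqrt n}.\tag{2.3}$$

(ii) *If $1-a<p<b$, the laws of $\sqrt n(\delta-p)$ are tight, but no subsequence of them converges to a normal law, whatever its mean and variance, zero variance included.*

THEOREM 2.2. *Assume (2.2), fix $p$, and write the parameter as $p+t\sqrt{pq/n}$.*

(i) *If $a<p<1-a$, suitable multiples of $\Pi$ converge vaguely to $\exp\{t(\frac12-p)/\sqrt{pq}\}\,dt$, and $nR\to\frac14$ locally uniformly in $t$.*

(ii) *If $1-a<p<b$, every subsequence has a further subsequence with the following two properties. Suitable multiples of $\Pi$ converge vaguely to a nonzero measure whose support has no finite point of accumulation. The function $nR$ converges locally uniformly to a nonconstant function of $t$ with maximum $\frac14$.*

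Thus if one knows only that $p\ge0.1$, the minimax estimate is asymptotically normal for $0.1<p<0.9$ and fails to be so for every $p$ in $(0.9,1)$. The failure occurs at the end remote from the restriction, where the model is entirely regular. The estimate is nevertheless admissible, being the unique minimax estimate.

The same failure occurs in the nonparametric problem of estimating the mean, known to lie in $[a,b]$, of a distribution on $[0,1]$. Replacing each observation by a trial with that success probability shows that the two problems have the same minimax risk. Every minimax estimate is therefore Bayes for $\Pi$, and agrees with $\delta$ on samples of zeros and ones.

The restricted binomial problem was studied for fixed $n$ by Marchand and MacGibbon [2]. Braess and Dette [3] showed that a restriction such as (2.2) leaves the minimax risk unchanged to first order, and that linear estimates are asymptotically minimax. Second-order results in related problems are due to Levit [4] and Bickel [5]. These asymptotic results concern the maximum risk and estimates that nearly attain it. They do not determine the exact minimax estimate at points where the least favorable distribution has very little mass.

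That least favorable distributions are discrete for fixed $n$ is classical in many problems [6], but one expects the discreteness to disappear in large samples. Abbott and Machta [7] derived heuristically the rate at which it does so in a problem of channel capacity. For a bounded normal mean, Barletta and Dytso [8] proved that the number of atoms grows faster than the length of the interval. Theorem 2.2(ii) exhibits the opposite behavior. We know of no earlier result like Theorem 2.1(ii).

The following heuristic account, which is not used in the proofs, explains the point $1-a$. As in the calculation of [7], atoms spaced $2\pi/\omega$ standard errors apart leave a ripple of size about $e^{-\omega^2/2}$ in the Bayes estimate. The end point $a$ creates such a ripple. The risk must peak exactly at the atoms, and this forces the square of the ripple, multiplied by the beta density, to stay nearly constant as $p$ increases. The ripple therefore fades up to $p=\frac12$ and then grows again. It regains its original size where the beta density returns to its value at $a$.

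We do not identify the limit laws in Theorem 2.1(ii), or decide whether the whole sequence converges. The point $1-a$ itself, and intervals that do not have $\frac12$ in their interior, are not treated.

**3. The risk identity.** By Wald's theory [9], $\Pi$ exists, $\delta$ is its unique Bayes estimate, and $R$ equals the minimax risk $M\le M^0$ on the support of $\Pi$. The estimate $\delta$ is nondecreasing in $x$ and has its values in $[a,b]$.

We fix an arbitrary $p_+$ in $(1-a,b)$ and take $n$ large. The letter $C$ denotes positive constants, which may depend on $a,b,p_+$. Put $N=n+\sqrt n$ and use the parameter $s=s(p)=\sqrt N\log(p/q)$. Let

$$\sigma=\sqrt{pq},\qquad w=(pq)^{\sqrt n/2},\qquad Q(s)=\log\frac{w(s)}{w(s(a))},\qquad c=Q'=\sqrt{n/N}\,(\tfrac12-p).$$

The function $Q$ is concave, is largest at $s=0$, and vanishes at $s(a)$ and $s(1-a)$.

Write $w(s)P_s(X=x)=m(x)k_x(s)$, where $k_x$ is a probability density in $s$. Then

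$$k_x'=\sqrt N(\delta^0(x)-p)k_x,\qquad(\log k_x)''=-\sigma^2.\tag{3.1}$$

The mode of $k_x$ is $s_x=s(\delta^0(x))$, and we locate the sample point $x$ at $s_x$. Define

$$u=\sqrt N(\delta-\delta^0),\qquad V=wE_su,\qquad\varepsilon=N(M^0-M),\qquad d\rho=d\Pi/w.$$

By (3.1), the function $g=Nw(M-R)$ is given by

$$g=-2V'-w(\varepsilon+E_su^2).\tag{3.2}$$

It is nonnegative on the parameter interval and vanishes on the support of $\rho$. With $Z(x)=\int k_x\,d\rho$, the Bayes property gives, for $x<n-1$,

$$u(x)Z(x)=-\int k_x'\,d\rho,\qquad\frac{Z(x+1)}{Z(x)}=\frac{\delta(x)}{\delta^0(x)}\cdot\frac{1-\delta^0(x+1)}{1-\delta(x+1)}.\tag{3.3}$$

We are free to multiply $\rho$ by any positive constant.

LEMMA 3.1. *For $s$ and $s_x$ in $[s(a),s(p_+)]$,*

$$|V(s)|\le w(s)e^{-Q(s)},\qquad\varepsilon\le Ce^{-Q(0)},\tag{3.4}$$

$$|u(x)|^3\le C\min(1,e^{-Q(s_x)}),\qquad u(x)^2\le C\sqrt n\,e^{-Q(s_x)}.\tag{3.5}$$

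*Moreover $|u(x')|\le C(1+|x'-x|/\sqrt n)$ for every $x'$.*

PROOF. On the parameter interval $E_su^2\le4NM^0\le1$, so that $|V|\le w$. By (3.2), $V$ is nonincreasing there. Since $w(s(b))\le w(s(a))$, it follows that $|V|\le w(s(a))$. Integration of (3.2) now gives

$$\int_{s(a)}^{s(b)}e^{Q}(\varepsilon+E_su^2)\,ds\le4.$$

This proves (3.4).

Since $\delta$ is monotone, $u(x+1)\ge u(x)-N^{-1/2}$. Hence $|u|\ge\frac12|u(x)|$ for $\frac12|u(x)|\sqrt N$ steps on one side of $x$. If $s_x\le s\le s_x+1$, each point within $\sqrt N$ of $x$ has probability at least $1/(C\sqrt N)$. Therefore

$$u(x)^2\max\{N^{-1/2},\min(1,|u(x)|)\}\le CE_su^2,$$

and (3.5) follows.

The last assertion follows to the left of $s(a)$ from monotonicity and $\delta\ge a$. To the right, use (3.5) with a slightly larger $p_+$, and beyond that point use $|u|\le\sqrt N$. ∎

**4. The normal limit problem.** Given a sample point $x_*$, we mark values at $s_*=s_{x_*}$ by a star, and introduce the *local coordinates*

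$$t=\sigma_*(s-s_*),\qquad y=h(x-x_*),\qquad h=1/(\sigma_*\sqrt N).$$

In these coordinates

$$k_x(s)=\frac{\sigma_*}{\sqrt{2\pi}}\,e^{yt-\Lambda(t)-H(y)},\qquad w(s)P_s(X=x)=w_*P_*(y)\,e^{yt-\Lambda(t)}.\tag{4.1}$$

Here $\Lambda(0)=0$, $\Lambda'(t)=\sqrt N(p-p_*)/\sigma_*$, $P_*(y)=P_{s_*}(X=x)$, and $H$ normalizes the density.

Let $\varphi$ be the standard normal density. By the *normal model* with constant $c$ we mean that $X$ is $N(s+c,1)$, with

$$w=e^{cs},\quad\sigma=1,\quad s_x=x,\quad k_x(s)=\varphi(s-x),\quad dm=e^{cx-c^2/2}dx.$$

To a measure $\rho$ we attach $Z=\varphi*\rho$, $u=Z'/Z$, $V=wE_su$, and the function $g$ of (3.2) with $\varepsilon=0$. As in Brown [10] and Stein [11],

$$g=-wE_sU,\qquad U=2u'+2cu+u^2=4\,\frac{(\sqrt Z)''+c(\sqrt Z)'}{\sqrt Z}.\tag{4.2}$$

LEMMA 4.1. *Choose $x_*=x_*(n)$ with $s_*\in[s(a),s(p_+)]$ and $p_*\to p$. If $p=a$, suppose that $s_*-s(a)\to0$. Along a subsequence, and in local coordinates, a multiple of $\rho$ converges vaguely to a nonzero measure. The functions $u/\sigma_*$ and $g/(\sigma_*^2w)$ converge locally uniformly to the functions $u$ and $g/w$ attached to this measure in the normal model with $c=(\frac12-p)/\sqrt{pq}$. In the limit, $g=0$ on the support of $\rho$, $|U(x)|\le C(1+x^2)$, and:*

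(i) *if $p>a$, then $g\ge0$ and $u$ is bounded on the whole line;*

(ii) *if $p=a$, then $\rho$ is carried by $[0,\infty)$, where $g\ge0$ and $u,V$ are bounded;*

(iii) *if $p>\frac12$, then $\int_0^\infty e^{ct}d\rho<\infty$.*

We call such a limit a *limit system* at $p$.

PROOF. Normalize so that $Z(x_*)=1$. By (3.3) and Lemma 3.1, $\int e^{yt-\Lambda}d\rho$ is bounded for bounded $y$. Hence a subsequence of the measures $e^{-\Lambda}\rho$ converges weakly, together with all exponential moments. Since $\Lambda'(t)\to t$ and $|\Lambda'(t)|\le C|t|$, the first equation of (3.3) passes to the limit.

For fixed $t$ the variable $y$ tends to $N(t+c,1)$ with all moments. Also

$$NR/\sigma_*^2=E\,[y+u/\sigma_*-\Lambda'(t)]^2,\qquad NM/\sigma_*^2\to1+c^2.$$

With Lemma 3.1 this gives the assertions about $g$, and (i) and (ii).

In the limit $|u(x)|\le C(1+|x|)$. Thus $e^{z^2/2}Z(x+z)/Z(x)$, the posterior moment generating function of $t-x$, is bounded for $|z|\le1/(1+|x|)$. The posterior variance $1+u'$ is consequently $O(1+x^2)$, and so is $U$.

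For (iii), note that replacing $\delta$ by $X/n$ on $\{y\ge0\}$ cannot lower the Bayes risk. Hence

$$\Big(M-\frac{p_*q_*}n\Big)\Pi\{t\ge0\}\le\int_{t\ge0}E[(\delta-p)^2;\,y<0]\,d\Pi+\int_{t<0}E[(X/n-p)^2;\,y\ge0]\,d\Pi,$$

where $p$ is now the variable of integration. In both integrals $yt\le0$, and the squared error is at most $C(1+y^2+t^2)/n$. Apply (4.1), with $\Pi$ scaled in the same way as $\rho$. The right side is then at most $Cw_*/n$. Since $nM\to\frac14>\lim p_*q_*$, (iii) follows. ∎

For any constant $A$, the function

$$Z_0=(1+Ae^{-cx})^2=\varphi*\rho_0,\qquad\rho_0(t)=1+2Ae^{-c^2/2-ct}+A^2e^{-2c^2-2ct},\tag{4.3}$$

solves $U=0$ wherever it is positive. The next lemma shows that a limit system cannot approach one of these smooth solutions too quickly.

LEMMA 4.2. *Consider a limit system with $c\ne0$, and let $F=Z-Z_0$, where $A=0$ if $c<0$. If $|F(x)|\le\exp(-x^{1+\eta})$ for some $\eta>0$ and all large $x$, then $F\equiv0$.*

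PROOF. Put $\nu=\rho-\rho_0\,dt$, so that $F=\varphi*\nu$. The mass $|\nu|[t,t+1]$ is bounded for $t\ge0$ and is $O(e^{C|t|})$ for $t<0$. Each derivative of $F$ is therefore bounded on $[0,\infty)$, and by interpolation $F'$ and $F''$ are $O(\exp(-x^{1+\eta}/C))$. Writing $\sqrt Z=\sqrt{Z_0}+F/(\sqrt Z+\sqrt{Z_0})$ in (4.2), we find

$$U=2(F''+cF')+o(|F|+|F'|+|F''|)\qquad(x\to\infty).$$

Suppose $F\not\equiv0$. Let $\beta\to\infty$ and put $S=\int e^{\beta x}(F^2+F'^2+F''^2)\,dx$. Since $F$ is analytic, $Se^{-C\beta}\to\infty$ for every $C$. Plancherel's theorem gives $\int e^{\beta x}(F''+cF')^2dx\ge S/C$. Hence

$$\int e^{\beta x}U^2dx\le CS,\qquad\int e^{\beta x}U(F''+cF')\,dx\ge S/C.\tag{4.4}$$

Let $f(t)=e^{\beta t}(\varphi*U)(t)$. Then

$$[\varphi*(e^{\beta x}U)](t)=e^{-\beta^2/2}f(t+\beta).\tag{4.5}$$

By (4.5) and Schwarz's inequality,

$$\Big|\int f(t+c)\,d\nu\Big|=e^{\beta^2/2}\Big|\int e^{\beta x}U(x)F(x+\beta-c)\,dx\Big|\le Ce^{\beta c/2}S.$$

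Now $f(t+c)=-e^{\beta(t+c)}g/w$ vanishes on the support of $\rho$ and has one sign for $t\ge0$. Also $\rho_0\to1$. It follows that $\|f\|_1\le e^{C\beta}S$.

By (4.5) and the decay of $U$, we have $\|f^{(j_0)}\|_1\le j_0^{j_0/2}\exp(\beta^C)$ for every integer $j_0\ge1$. Kolmogorov's inequality in $L_1$ [12] states that

$$\|f^{(j)}\|_1\le2\|f\|_1^{1-j/j_0}\|f^{(j_0)}\|_1^{j/j_0}\qquad(0<j<j_0).$$

Taking $j_0$ of order $\beta^C$, we obtain $\|f^{(j)}\|_1\le e^{C\beta}S$ for $j\le3$. Finally, (4.4) and (4.5) give

$$S/C\le e^{-\beta^2/2}\int(f''-cf')(t+\beta)\,d\nu(t)\le e^{-\beta^2/2+C\beta}S.$$

Indeed, unit intervals in $t\ge-\beta$ have $|\nu|$-mass at most $e^{C\beta}$, and the range $t<-\beta$ contributes at most $e^{C\beta}$ to the integral. The last display is impossible for large $\beta$. ∎

**5. Barriers.** In this section we treat together the binomial model and the normal model with fixed $c$. In the latter $h=0$, the local coordinates are translations, and $h\sum_y$ is to be read as $\int dy$.

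DEFINITION. A *barrier* is a positive solution of

$$\lambda'=c+\kappa\sigma\lambda^{-1/2},\qquad\kappa\in\{\tfrac12\pi,\ \tfrac52\pi,\ \tfrac92\pi,\dots\}.\tag{5.1}$$

Fix a barrier and a sample point $\bar x$. Write

$$\bar s=s_{\bar x},\qquad\omega^2=\lambda(\bar s),\qquad\lambda_x=\lambda(s_x),\qquad I_j=\{s:|s-\bar s|\le j\omega^{1.2}\}.$$

We assume that $\kappa\le2\omega^{1.001}$. In the binomial model we also assume that $I_5\subset[s(a),s(p_+)]$ and $\omega^2\le2Q(0)$, so that $h=O(\omega^{-2})$. The decimal exponents here and below are chosen only for convenience.

The main lemma is needed for somewhat more general data than those of section 3. Let $u,r$ be functions on the sample space, $\varepsilon\ge0$ a constant, $\rho$ a positive measure, and $\rho_0$ a smooth function. Let $\nu$ be the restriction of $\rho-\rho_0\,ds$ to $I_4$, and put

$$F(x)=\int k_x\,d\nu,\quad J(x)=-\int k_x'\,d\nu,\quad V=wE_su,\quad g=-2V'-w(\varepsilon+E_sr).$$

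For a fixed constant $B$, consider the following conditions.

(H1) On $I_4$ we have $g\ge0$, $|\rho_0-1|+|\rho_0'|\le e^{-\omega}$ and $\varepsilon\le e^{-\omega-\lambda/2}$. There $g$ vanishes on the support of $\rho$, and unit intervals have $\rho$-mass at most $B$.

(H2) For $s_x\in I_3$,

$$|u|\le2e^{-\lambda_x/2},\quad|r|\le e^{-\lambda_x},\quad|F|\le\omega^2e^{-\lambda_x/2},\quad|u-J|\le e^{-\omega-\lambda_x/2}.$$

Everywhere $|u|+|r|\le B(1+y^2)$, where $y$ is the local coordinate at $\bar x$.

(H3) $|V|\le we^{-\omega-\lambda/2}$ on $I_1$.

LEMMA 5.1. *Let $\omega$ exceed a constant depending only on $B$ and on $a,b,p_+$ (or on $c$). Then* (H1) *and* (H2) *imply*

$$\int_{\bar s-1}^{\bar s+1}|V'|\,ds\le Cw(\bar s)\big(e^{\omega^{.01}-\omega^2}+\varepsilon\big).\tag{5.2}$$

*If* (H3) *holds as well, then $|u(\bar x)|\le\frac12e^{-\omega^2/2}$.*

The proof shows that $u$ can oscillate only at frequencies near $\omega$. The choice of $\kappa$ then makes such an oscillation incompatible with the vanishing of $g'$ on the support of $\rho$. We first record two facts from function theory.

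LEMMA 5.2. *Let $\tau$ be a Schwartz distribution supported in $[-20\omega,20\omega]$, and let $\Psi(z)=\langle\tau,e^{zt}\rangle$. Suppose that $|\Psi(z)|\le\Delta e^{20\omega(\omega+|z|)}$ for all $z$, and that $|\Psi(y)|\le\Delta e^{2y^2}$ for real $|y|\le2\omega$. There is an absolute constant $C_0\ge30$ such that, for $0\le\mu\le\omega$ and $f$ analytic on $|t|\le C_0\omega$,*

$$|\langle\tau,f\rangle|\le2\Delta e^{4\mu^2}\max_{|t|\le C_0\omega}|e^{-\mu t}f(t)|.$$

PROOF. Put $\Delta'=\Delta e^{4\mu^2}$. The function $\Psi(\mu+z)e^{-4z^2}$ is bounded by $\Delta'e^{64\omega^2}$ on the disc $|z|\le\omega$, and by $\Delta'$ on its real diameter. The two-constants theorem gives $|\Psi(\mu+z)|\le\Delta'e^{C\omega|z|}$ in the disc. Outside the disc this bound holds by hypothesis. By Cauchy's estimate, $|\Psi^{(j)}(\mu)|\le\Delta'(eC\omega)^j$. Now expand $e^{-\mu t}f(t)$ in powers of $t$ and take $C_0=2eC$. ∎

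LEMMA 5.3. *Let $W=\omega\log^2\omega$, with $\omega$ large. Let $\Phi(t+i\eta)$ be analytic and bounded by $e^{\omega^3}$ for $|t|\le W$, $0\le\eta\le\omega$. Suppose that*

$$\log|\Phi(t+ij\omega)|\le A_j+B_jt+\alpha t^3\qquad(j=0,1),$$

*where $A_j=O(\omega^2)$, $B_j=O(\omega^{.01})$ and $\alpha=O(\omega^{-2})$. If $B_j=0$ for one value of $j$, then for that $j$ and $|t|\le\omega^{1/2}$,*

$$\log|\Phi(t+i\eta)|\le A_0+(A_1-A_0)\eta/\omega+\omega^{-.4}|\eta-j\omega|+1.$$

PROOF. Compare $\log|\Phi|$ with the harmonic function

$$(1-\eta/\omega)(A_0+B_0t)+(\eta/\omega)(A_1+B_1t)+\alpha\{t^3+3t\eta(\omega-\eta)\}.$$

The excess on the vertical sides is $O(\omega^3)$, and these sides have harmonic measure $O(e^{-W/\omega})$. ∎

PROOF OF LEMMA 5.1. We write $K_0$ for any quantity $O(\omega^{.003})$, $K$ for any quantity $O(\omega^{.02})$, and $\vartheta$ for any quantity $O(\exp(-\omega^{.04}/C))$. Thus $e^K\vartheta=\vartheta$. By Hoeffding's inequality, sample points at a distance greater than $W$ from $s$ contribute $O(e^{-W^2/C})$ to the expectations $E_s$ below. Such terms will be dropped without comment.

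*Step 1. Local expansions.* On $I_5$, equation (5.1) gives $\lambda'=O(\omega^{.001})$, $\lambda=\omega^2(1+O(\omega^{-.7}))$, and $(\lambda-\log w)'''=O(\omega^{-3.99})$.

Take local coordinates at a sample point with $s_*\in I_3$. While such a point is under discussion, $\omega$ will stand for $\lambda(s_*)^{1/2}$. Put

$$\mu=\kappa/\omega,\qquad c_*=c(s_*)/\sigma_*,\qquad\beta=c_*+\mu,\qquad e_y=h+hy^2+h^2y^4.$$

Taylor's formula, Laplace's method and Stirling's formula give, for $|t|,|y|\le3W$ and with $\alpha=O(h)$,

$$\begin{aligned}
\Lambda(t)&=\tfrac12t^2+\alpha t^3+O(h^2|t|^4),&\log(w/w_*)&=c_*t+O(h|t|^2),\\
H(y)&=\tfrac12y^2-\alpha y^3+O(e_y),&P_*(y)&=h\varphi(y-c_*)e^{\alpha y^3+O(e_y)},\\
\lambda&=\omega^2+\beta t+O(\omega^{-1.998}t^2),&\lambda_x&=\omega^2+\beta y+O(\omega^{-1.998}y^2).
\end{aligned}\tag{5.3}$$

The first line holds also for complex $t$. All the remainders are $K_0$. On $I_4$ we have $\Lambda\ge t^2/3$, and the measure $dm(x)/w(s_x)$ is within constant factors of $h\sum_y$.

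By (4.1), $F=e^{-H}\Psi_0$ and $J=e^{-H}\Psi$, where

$$\Psi_0(y)=\frac{\sigma_*}{\sqrt{2\pi}}\int e^{yt-\Lambda}d\nu,\qquad\Psi(y)=-\frac{\sigma_*^2}{\sqrt{2\pi}}\int\partial_t(e^{yt-\Lambda})\,d\nu.$$

The density $k_x$, and hence $F$ and $J$, are defined for real $x$. We claim that

$$|F(x)|+|J(x)|\le e^{K_0-\lambda_x/2}\qquad(x\text{ real},\ s_x\in I_{2.5}).\tag{5.4}$$

Only the binomial case needs proof. Take coordinates at the nearest sample point, and interpolate $\Psi_0$ and $\Psi$ at the $2j$ nearest sample points, with $j=\lceil\omega^2\rceil$. These points have $|y|\le C$. The Lagrange coefficients are at most $j$ in absolute value. The derivatives of order $2j$ are at most $(Cj)^{j+1}$, so the remainder is at most $h^{2j}(Cj)^{j+1}\le e^{-\omega^2}$. Thus (H2) gives (5.4).

*Step 2. The weight, and a crude bound.* Let $\Gamma$ be the Taylor polynomial of degree two of $\lambda-\log w$ at $\bar s$. With the original value of $\omega$, define

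$$\chi(s)=\exp\{-[(s-\bar s)/\omega^{1.1}]^{40}\},\qquad G=\chi e^\Gamma.$$

Call the set where $\chi\ge\exp(-\omega^{.02})$ the *core*. On $I_4$ we have $e^\Gamma=(1+o(1))e^\lambda/w$. Off $I_1$ we have $\chi\le e^{-\omega^4}$.

Let $s_*\in I_2$. For complex $|t|\le C_0\omega$,

$$e^{\Gamma-\Gamma_*}=e^{\mu t+\gamma t^2/\omega^2}(1+O(\omega^{-.5})),\qquad\gamma=\frac{\omega^2\Gamma''}{2\sigma_*^2}=-\tfrac14\mu^2+O(\mu).\tag{5.5}$$

In particular $-K_0\le\gamma\le C$. Both $\gamma$ and $\mu c_*$ vary by only $o(1)$ as $s_*$ ranges over $I_2$. On the same disc $|\chi|\le C\chi_*^{1/2}$. If $s_*$ is in the core, then $\chi=\chi_*(1+O(\omega^{-.08}))$ there.

Restricting $\nu$ to $|t|\le20\omega$ changes $\Psi_0(y)$ and $\Psi(y)$ by $O(e^{-50\omega^2})$ for $|y|\le2\omega$. It changes the integrals in (5.6) below by $O(e^{\Gamma_*-50\omega^2})$. By (5.4), Lemma 5.2 applies to the restricted $\Psi_0$ with $\Delta=e^{K_0-\omega^2/2}$. For $j,j'\in\{0,1\}$ and $s_x\in I_2$ we obtain

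$$\Big|\int(Gk_x^{(j)})^{(j')}d\nu\Big|\le e^{K_0+\Gamma(s_x)-\lambda_x/2}\{\chi(s_x)^{1/2}+e^{-\omega^2}\}.\tag{5.6}$$

Since $g$ vanishes on the support of $\rho$,

$$\int_{I_4}Gg\rho_0\,ds=-\int Gg\,d\nu=\int\Big\{2u\int Gk_x'\,d\nu+(\varepsilon+r)\int Gk_x\,d\nu\Big\}dm(x).$$

By (5.6), (H1) and (H2), this gives

$$\int_{I_4}\chi\,g\,e^\lambda w^{-1}ds\le e^{K_0}.\tag{5.7}$$

Also $|E_sr|\le e^{K_0-\lambda}$ on $I_2$. This proves (5.2).

From now on we assume (H3). In Steps 3 to 5, $s_*$ lies in the core.

*Step 3. There are no frequencies above $\omega$.* Put

$$v(z)=e^{\omega^2/2+\beta z/2-z^2/2}\,\Psi(z).$$

For real $|y|\le W$, (5.3) and (5.4) give $\log|v(y)|\le K-\alpha y^3$. The bound on the local mass of $\nu$ gives $|\Psi(y+i\eta)|\le e^{H(y)+K}$ for $|\eta|\le\omega$. Hence

$$\log|v(y\pm i\omega)|\le\omega^2+K+\tfrac12\beta y-\alpha y^3.$$

By Lemma 5.3,

$$|v(y+i\eta)|\le\exp\{K+(\omega+\omega^{-.4})|\eta|\}\qquad(|y|\le\omega^{1/2},\ |\eta|\le\omega).\tag{5.8}$$

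Set

$$L=\omega^{.1},\qquad d=\omega^{-.08},\qquad D=dL^2,\qquad\Omega=\omega+d,\qquad T=\omega^{.15}+O(h),$$

where $T$ is half an odd multiple of $h$ if $h>0$. Define

$$\hat v(\xi)=h\sum_{|y|\le T}v(y)e^{i\xi y-y^2/2L^2},\qquad\mathcal M^2=\frac hL\sum_{|y|\le T}v(y)^2e^{-y^2/L^2}.$$

We claim that, for real $|y|\le T/2$,

$$v(y)e^{-y^2/2L^2}=\frac1{2\pi}\int_{-\Omega}^\Omega\hat v(\xi)e^{-i\xi y}d\xi+\vartheta.\tag{5.9}$$

The argument is the usual one for sampling series with a Gaussian factor [13]. Let $\psi(z)=v(z)e^{-z^2/2L^2}$. By (5.8), $|\psi(z)|e^{-\Omega|\operatorname{Im}z|}=\vartheta$ on the boundary of the rectangle $|\operatorname{Re}z|\le T$, $|\operatorname{Im}z|\le D$. Cauchy's formula expresses

$$\psi(y)-\int_{-T}^T\psi(z)\frac{\sin\Omega(z-y)}{\pi(z-y)}\,dz$$

through the integrals of $\psi(z)e^{\pm i\Omega(z-y)}/(z-y)$ over the upper and lower halves of that boundary. The difference is therefore $\vartheta$. Similarly, the difference between $\hat v(\xi)$ and $\int_{-T}^T\psi e^{i\xi z}dz$ is expressed through the integrals of $\psi e^{i\xi z}/(e^{\mp2\pi iz/h}-1)$ over the two halves. It is $\vartheta$ for $|\xi|\le\Omega$, because $\pi/h\ge\Omega$. This proves (5.9).

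*Step 4. There are no frequencies below $\omega$.* Let $\varsigma$ be the signed measure on $|y|\le3W$ with masses

$$u(x)\,e^{\omega^2/2+\beta y/2}\,P_*(y)/\varphi(y-c_*).$$

By (5.3) and (H2), these are at most $he^{\alpha y^3+K}$ in absolute value. For $|y|\le T$ they equal $hv(y)(1+O(hT^3))+h\vartheta$.

Put $\Phi=\varphi*\varsigma$ and $b_*=\frac12\beta-c_*$. By (4.1), for real $|z|\le W$,

$$\Phi(z)=e^{(\omega^2+c_*^2-z^2)/2+\Lambda(z+b_*)}\,V(z+b_*)/w_*+O(e^{-W^2/C}),\tag{5.10}$$

where $V$ is regarded as a function of $t$. The exponent equals $\frac12\omega^2+b_*z+\alpha z^3+K_0$, also for complex $|z|\le2W$.

Let $s^+$ be the point $t=2W$, and put $V_0(s)=V(s^+)+\frac12\varepsilon\int_s^{s^+}w\,ds$. Since $\chi\ge e^{-K}$ for $|t|\le2W$, (5.7) gives there

$$|V-V_0|\le\tfrac12\int_s^{s^+}(g+w|E_sr|)\,ds\le w_*e^{K-\omega^2-\mu t}.$$

The function $V_0$ is analytic. By this inequality at $t=0$, (H3), and the bound on $\varepsilon$,

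$$|V_0(t)|\le w_*e^{-\omega^2/2-\omega/2+C|t|}\qquad(t\text{ complex},\ |t|\le3W).$$

Let $\Phi_0$ be the main term of (5.10) with $V_0$ in place of $V$. Then $|\Phi_0(z)|\le\exp(K-\frac12\omega+\omega^{.01}|z|)$ for $|z|\le2W$. Using also $|\Phi(t+i\eta)|\le e^{\eta^2/2}(\varphi*|\varsigma|)(t)$, we find for $|t|\le W$

$$\log|(\Phi-\Phi_0)(t)|\le K-\tfrac12\omega^2+(b_*-\mu)t+\alpha t^3,$$

$$\log|(\Phi-\Phi_0)(t\pm i\omega)|\le K+\tfrac12\omega^2+\alpha t^3.$$

Lemma 5.3 now gives, for $|t|\le\omega^{1/2}$ and $|\eta|\le\omega$,

$$e^{-\eta^2/2}|\Phi(t+i\eta)|\le\exp\{K-\tfrac12(\omega-|\eta|)^2+\omega^{-.4}(\omega-|\eta|)\}+e^{-\omega/4}.\tag{5.11}$$

For every real $t$ the left side is at most $(\varphi*|\varsigma|)(t)\le\exp(K+\omega^{-.9}t^2)$.

Along any horizontal line,

$$\int e^{i\xi y-y^2/2L^2}d\varsigma=\frac L{\sqrt{L^2-1}}\int\Phi(z)\exp\Big\{-\frac{(z-i\xi L^2)^2}{2(L^2-1)}-\frac{\xi^2L^2}2\Big\}dz.$$

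For $0\le\xi\le\omega-d$ choose the line $\eta=\xi-D$, so that $\omega-|\eta|\ge D+d$. On it the exponential has modulus

$$\exp\Big\{-\frac{\eta^2}2+\frac{D^2}2+\frac{D^2-t^2}{2(L^2-1)}\Big\}.$$

Since $Dd=D^2/L^2=\omega^{.04}$, (5.11) shows that the range $|t|\le\omega^{1/2}$ contributes $\vartheta$. So does the remaining range, where $t^2/L^2\ge\omega^{.8}$ while $D^2=\omega^{.24}$. Negative $\xi$ are handled by conjugation.

The masses with $|y|>T$ also contribute $\vartheta$. Comparing the other masses with $hv(y)$, and using Schwarz's inequality, we obtain

$$|\hat v(\xi)|\le\omega^{-1.4}\mathcal M+\vartheta\qquad(|\xi|\le\omega-d).\tag{5.12}$$

On the two remaining bands, Parseval's formula gives

$$\int_{\omega-d\le|\xi|\le\Omega}|\hat v|\,d\xi\le C\sqrt{dL}\,\mathcal M=C\omega^{.01}\mathcal M.\tag{5.13}$$

*Step 5. The effect of the weight.* Let $\tau$ be the distribution whose Laplace transform is $\Psi$, after $\nu$ has been restricted to $|t|\le20\omega$. Put $f=-G\Lambda'$. Apart from the error noted in Step 2,

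$$-\int(Gk_{x_*}')'\,d\nu=\sigma_*e^{-H(0)}\langle\tau,f\rangle.$$

Let $\varphi_L$ be the centered normal density with variance $1+L^{-2}$. Let $\tau_1$ have on $|t|\le20\omega$ the density

$$\frac{e^{-\omega^2/2}}{2\pi}\int_{-\Omega}^\Omega\hat v(\xi)\,\varphi_L(t+\tfrac12\beta+i\xi)\,d\xi.$$

The Laplace transform of $\tau-\tau_1$ is at most $\vartheta e^{-\omega^2/2+2y^2}$ in absolute value for real $|y|\le2\omega$. For $|y|\le T/2$ this follows from (5.9). For the other $y$, each of the two transforms is at most $e^{K-\omega^2/2+y^2}$. Hence Lemma 5.2 gives

$$e^{\omega^2/2}\langle\tau,f\rangle=\frac1{2\pi}\int_{-\Omega}^\Omega\hat v\,\Xi\,d\xi+G_*\vartheta,\qquad\Xi(\xi)=\int_{-20\omega}^{20\omega}\varphi_L(t+\tfrac12\beta+i\xi)f(t)\,dt.$$

Move the last path of integration to $\operatorname{Im}t=-\xi$. By (5.5), and since $\Lambda'(t)=t+O(1)$,

$$\Xi(\xi)=G_*\,e^{-\mu c_*/2-\gamma\xi^2/\omega^2}\{i\xi e^{-i\mu\xi}+O(\omega^{.92})\}.$$

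Put $\Xi_0=G_*\omega e^{-\mu c_*/2-\gamma}$. Since $\gamma\le C$, we have $|\Xi|\le C\Xi_0$ for $|\xi|\le\Omega$.

Here the choice of $\kappa$ enters. Because $\mu\omega=\kappa\equiv\frac12\pi\pmod{2\pi}$, the quantity $i\xi e^{-i\mu\xi}$ equals $\omega$ at both $\xi=\omega$ and $\xi=-\omega$. Thus $\Xi=\Xi_0(1+O(\omega^{-.07}))$ on both bands. By (5.12), (5.13), and (5.9) at $y=0$,

$$-\int(Gk_{x_*}')'\,d\nu=\Theta_*G_*e^{-\omega^2/2}\{v(0)+O(\omega^{-.05}\mathcal M)+\vartheta\}.\tag{5.14}$$

The numbers $\Theta_*=\sigma_*e^{-H(0)}\omega e^{-\mu c_*/2-\gamma}$ are positive and satisfy $\log\Theta_*=K_0$. They have bounded ratios as $s_*$ ranges over the core.

*Step 6. Conclusion.* Inside $I_4$ the nonnegative function $g$ vanishes on the support of $\rho$, and hence so does $g'$. Therefore, by (H1) and (5.7),

$$\int(Gg)'\,d\nu=\int_{I_4}Gg\rho_0'\,ds+\vartheta=\vartheta.$$

The left side also equals

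$$-\int\Big\{2u\int(Gk_x')'\,d\nu+(\varepsilon+r)\int(Gk_x)'\,d\nu\Big\}dm(x).$$

By (5.6), the terms in $\varepsilon+r$ contribute $\vartheta$, and replacing $u$ by $J$ costs $\vartheta$. The points outside the core contribute at most $\exp(K_0-\frac12\omega^{.02})$.

Put $\zeta_x=e^{\lambda_x/2}J(x)$ and $d\tilde m=\chi(s_x)\,dm/w(s_x)$, and let $\mathcal M_x$ be the value of $\mathcal M$ at $x_*=x$. In each local frame, (5.3) gives $v(y)=(1+o(1))\zeta_x$ for $|y|\le T$. Thus (5.14) yields

$$\int_{\rm core}\zeta_x^2\,d\tilde m\le C\omega^{-.05}\int_{\rm core}|\zeta_x|\mathcal M_x\,d\tilde m+\exp(K_0-\tfrac12\omega^{.02}).$$

Near the core, $\chi$ changes by a factor $1+o(1)$ over distances $O(T)$. Hence $\int_{\rm core}\mathcal M_x^2\,d\tilde m\le C\int_{I_2}\zeta_x^2\,d\tilde m$. Since $|\zeta_x|\le3$, the part of this last integral outside the core is at most $\exp(K_0-\omega^{.02})$. Schwarz's inequality now gives

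$$\int_{I_2}\zeta_x^2\,d\tilde m\le\exp(-\tfrac13\omega^{.02}).$$

In particular $\mathcal M_{\bar x}\le C\exp(-\frac16\omega^{.02})$. By (5.9), (5.12) and (5.13), $\zeta_{\bar x}=o(1)$. The lemma follows from (H2). ∎

**6. Sliding the barriers.** We apply Lemma 5.1 by the sliding method familiar from elliptic equations [14]. Put $\ell(s_x)=-\log u(x)^2$. Inequalities involving $\ell$ are understood at sample points. We say that a barrier *touches* $\ell$ at $\bar s$ if

$$\lambda(\bar s)=\ell(\bar s)=\omega^2,\qquad\kappa\le\omega^{1.001},\qquad\lambda\le\ell\ \text{ on }I_{10}.$$

Let $\kappa$ be so large that $\kappa\sigma>|c|$ in the range considered. Denote by $\lambda^{s_1}$ the barrier on $s\ge s_1$ with value 1 at $s_1$. It remains at least 1, and it decreases continuously as $s_1$ increases.

LEMMA 6.1. *There is a constant $C_1$ with the following property. Let $l$ be large and $\kappa\le l^{.5005}$. Suppose that $\ell\ge l$ on $[s_1,s_2]$, and that $\ell\le\lambda^{s_1}$ somewhere in this interval. Suppose also that $\ell>\lambda^{s_1}$ at all points of the interval within $C_1\lambda^{s_1}(s_2)^{.6}$ of $s_2$. Then some $\lambda^{s'}$ with $s'\ge s_1$ is at most $\ell$ on $[s',s_2]$ and touches $\ell$, with $I_{10}\subset[s',s_2]$.*

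*In the normal model the same holds for $s_2=\infty$, provided $\ell>\lambda^{s_1}$ for all large $s$.*

PROOF. Take the largest $s'$ for which $\ell\le\lambda^{s'}$ somewhere in $[s',s_2]$. Since $\ell\ge l>1$, continuity shows that $\lambda^{s'}\le\ell$ throughout $[s',s_2]$, with equality at some $\bar s$. There $\omega^2\ge l$, so that $\kappa\le\omega^{1.001}$.

The barrier has slope $O(\omega^{.001})$ while it exceeds $\frac12\omega^2$. Hence

$$\bar s-s'\ge\omega^{1.999}/C.\tag{6.1}$$

If $s_2$ is finite, the bound $\lambda'\ge-C$ gives $\omega^2\le\lambda^{s_1}(s_2)+C(s_2-\bar s)$. Since $s_2-\bar s\ge C_1\lambda^{s_1}(s_2)^{.6}$, a large $C_1$ ensures that $s_2-\bar s\ge10\omega^{1.2}$. ∎

LEMMA 6.2. *There is a constant $l_0$ such that, for the binomial minimax estimate, no barrier touches $\ell$ at a point with $I_{10}\subset[s(a),s(p_+)]$ and*

$$l_0\le\omega^2\le\tfrac32Q(\min(\bar s,0)).$$

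PROOF. Suppose that one does. We verify the hypotheses of Lemma 5.1 with $r=u^2$ and $\rho_0=1$.

At a critical point of a barrier, $\lambda''=\sigma(c/\sigma)'<0$. Thus $\lambda$ is unimodal. Normalize $\rho$ so that $Z=1$ at the sample point of $I_5$ where $\lambda$ is largest. Multiplying the ratios in (3.3), we obtain

$$|Z(x)-1|\le C\omega^{1.2}e^{-\lambda_x/2}\qquad(s_x\in I_5).$$

In particular, unit intervals in $I_4$ have bounded $\rho$-mass.

Let $s_x\in I_3$, and let $x'$ be the last sample point in $I_4$. To the right of $I_4$, the ratio $k_x/k_{x'}$ starts below $\exp(-\omega^{2.4}/C)$ and decreases exponentially at a rate exceeding 1. The same holds on the left, with the first sample point of $I_4$. Also $|k_x'|\le|s-s_x|k_x$. Hence, up to $O(\exp(-\omega^{2.4}/C))$, we have $F=Z-1$ and $J=uZ$.

By (3.4), $\varepsilon\le Ce^{-2\omega^2/3}$. Thus (H1) and (H2) hold. The same argument shows that they hold with any sample point of $I_3$ as center.

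It remains to prove (H3). If $Q(\bar s)\ge.6\,\omega^2$, it follows from (3.4). Otherwise $\bar s>0$ and $Q(\bar s)<.9\,Q(0)$, so that $c\le-1/C$ on $I_{10}$. Then both $w$ and $we^{-\lambda/2}$ have logarithmic derivative at most $-1/C$. For $s\in I_1$ and $\tilde s=s+\omega^{1.2}$, (H2) gives

$$|V(\tilde s)|\le w(\tilde s)e^{\omega^{.01}-\lambda(\tilde s)/2}\le w(s)e^{-\lambda(s)/2-\omega^{1.2}/C}.$$

By (5.2), applied at the intermediate points, $|V(s)-V(\tilde s)|\le w(s)e^{-.6\omega^2}$. So (H3) holds in this case too.

Lemma 5.1 now gives $|u(\bar x)|\le\frac12e^{-\omega^2/2}$, whereas touching means that $|u(\bar x)|=e^{-\omega^2/2}$. ∎

The next lemma shows that the end point does create a ripple of the expected size.

LEMMA 6.3. *In every limit system at $p=a$, $\liminf_{x\to\infty}\ell(x)/x\le c$.*

PROOF. Here $c>0$. If the lemma is false, then $u=O(e^{-\beta x/2})$ as $x\to\infty$, for some $\beta$ with $c<\beta<2c$. Normalize so that $Z(\infty)=1$. The function $V$ is monotone and bounded on $[0,\infty)$. Choose $A$ in (4.3) so that $V(\infty)=-2cAe^{-c^2/2}$.

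For large $x$ put

$$u_0=Z_0'/Z_0,\qquad u_1=u-u_0,\qquad\tilde u(x)=u_1(x)-e^{-cx}\int_x^\infty e^{ct}u_0u_1\,dt.$$

Extend $\tilde u$ smoothly to the whole line so that it vanishes for $x\le0$. Put $r=U-2\tilde u'-2c\tilde u$ and $\tilde V=wE_s\tilde u$. Then $r=u_1^2$ for large $x$, and

$$g=-2\tilde V'-wE_sr.$$

Since $u-\tilde u=(-2cA+o(1))e^{-cx}$, the choice of $A$ gives $\tilde V(\infty)=0$.

For large $x$ the function $F=Z-Z_0$ satisfies

$$|F(x)|\le C\int_x^\infty|u_1|\,dt,\qquad F'=u_1Z+u_0F.\tag{6.2}$$

It does not vanish identically, because $\rho$ vanishes on a half-line and $\rho_0$ does not. Put $\ell_1=-\log u_1^2$. By (6.2) and Lemma 4.2, there are arbitrarily large $Y$ with $\ell_1(Y)\le Y^{1.0001}$.

Take $s_1=Y/2$ and $\kappa=Y^{.5003}+O(1)$. Then $\lambda^{s_1}(Y)\ge(\frac34\kappa Y)^{2/3}\ge\ell_1(Y)$. On the other hand $\ell_1(x)\ge\beta x-C$, while $\lambda^{s_1}(x)/x\to c$. Lemma 6.1, applied to $\ell_1$ with $l=cY/2$, gives a barrier $\lambda\le\ell_1$ on $[s',\infty)$ which touches $\ell_1$ at some $\bar s$.

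This barrier is increasing, with $\lambda'\ge c$. Consider any center to the right of $\bar s-2\omega^{1.2}$, and let $\tilde\omega^2$ be the value of $\lambda$ there. As in (6.1), its interval $I_5$ lies to the right of $s'+\tilde\omega^{1.9}$. On this interval $e^{-cx}$, $u_0$, $Z-1$, $\rho_0-1$ and $\rho_0'$ are therefore $O(e^{-2\tilde\omega})$. Restricting $\rho-\rho_0\,ds$ to $I_4$ changes $F$ and $F'$ on $I_3$ by $O(\exp(-\tilde\omega^{2.4}/C))$. By (6.2), conditions (H1) and (H2) hold at that center for $\tilde u$, $r$ and $\varepsilon=0$.

We may thus sum (5.2) out to infinity. The function $we^{\lambda^{.005}-\lambda}$ has logarithmic derivative at most $-\frac12\kappa\lambda^{-1/2}$. Hence, on the interval $I_1$ about $\bar s$,

$$|\tilde V|\le we^{2\lambda^{.005}-\lambda}.$$

This implies (H3). By Lemma 5.1, $|\tilde u(\bar s)|\le\frac12e^{-\omega^2/2}$. But $|\tilde u(\bar s)|=(1+o(1))e^{-\omega^2/2}$, a contradiction. ∎

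**7. Proof of the theorems.** It suffices to argue along subsequences. We may therefore suppose that a limit system at $a$ exists. We take $p_+$ larger than the point $p$ under study.

*A barrier issuing from the end point.* Let $\eta>0$. By Lemma 6.3 there are arbitrarily large numbers $Y$ with the following property. For all large $n$ there is a sample point $s^*$, at bounded distance from $s(a)$, such that $Q(s^*)\to Y$ and $\ell(s^*)\le(1+\eta)Y$.

Take $\kappa=\theta\sqrt Y+O(1)$, define $s_1<0$ by $Q(s_1)=C_2\kappa^2$, and let $\lambda=\lambda^{s_1}$. The constants are chosen in this order: $C_2\ge2$ large, then $\theta$ and $\eta$ small, then $Y$ large. After that, $n\to\infty$.

On $[s_1,0]$, concavity of $Q$ gives $\lambda\ge Q-Q(s_1)\ge(s-s_1)/C$. Substituting this in (5.1), we find for large $C_2$

$$\lambda\le1+Q-Q(s_1)+C\kappa\sqrt Q\le\tfrac54Q\qquad\text{on }[s_1,0].$$

Substituting the upper bound in turn, we find for small $\theta$ and $\eta$

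$$\lambda(s^*)\ge(1-2C_2\theta^2+\theta/C)Y>\ell(s^*).$$

Wherever $\lambda\ge n^{1/4}$ we have $(\lambda-Q)'\le\kappa n^{-1/8}$. Since the whole range has length $O(\sqrt n)$,

$$\lambda\le\max(Q,0)+o(\sqrt n)\qquad\text{on }[s_1,s(p_+)].\tag{7.1}$$

Thus $\lambda(s)\le\frac32Q(\min(s,0))$ throughout that interval.

Beyond $s(1-a)$ we have $\lambda'\le-1/C$ whenever $\lambda\ge C\kappa^2$. With (7.1) this gives

$$\lambda(s(p))\le C\kappa^2\qquad\text{for fixed }p>1-a\text{ and large }n.\tag{7.2}$$

Lemmas 6.1 and 6.2 now yield the following statement, for fixed $p$ in $(a,p_+)$ and large $n$.

(∗) *If $\ell\ge\kappa^2$ on $[s_1,s(p)]$, then $\ell\le\lambda$ at some point of that interval within $C_1\lambda(s(p))^{.6}$ of $s(p)$.*

*The range $a<p<1-a$.* By (3.5), $\ell\ge\frac23Q-C\ge\kappa^2$ on $[s_1,s(p)]$. By (∗) and (7.1), we have $\ell\le Q(s(p))+o(\sqrt n)$ at some $x=np+O(n^{4/5})$. The second inequality of (3.5) gives $\ell\ge Q(s(p))-o(\sqrt n)$ whenever $|x-np|\le n^{5/6}$. Since

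$$Q(s(p))=\tfrac12\sqrt n\,\log\frac{pq}{a(1-a)},$$

this proves (2.3), and with it Theorem 2.1(i).

Every limit system at $p$ has $u\equiv0$. Hence $g\equiv0$ and $\rho$ is a multiple of Lebesgue measure. This is Theorem 2.2(i).

*The range $1-a<p<b$.* Take $x_*$ with $s_*$ nearest to $s(p)$. We first show that no resulting limit system has $u\equiv0$. Suppose that one does. Then, along the subsequence in question,

$$\ell\to\infty\quad\text{uniformly within any bounded distance of }s(p).\tag{7.3}$$

Fix $p_-$ in $(\frac12,1-a)$. We claim that $\ell\to\infty$ uniformly on all of $[s(p_-),s(p)]$. If not, there is a large constant $l_1$ such that, along a further subsequence, $\ell\le l_1$ somewhere in this interval.

For fixed $l\ge l_1$, let $z(l)$ be the last sample point of the interval at which $\ell\le l$. By (7.3), $s(p)-z(l)\to\infty$. Start a new barrier at $z(l)+1$, with the largest permitted constant $\kappa'\le l^{.5005}$. Since $c\le-1/C$ on the interval, this barrier is bounded by $C\kappa'^2$. By (7.3) and Lemmas 6.1 and 6.2, it stays below $\ell$ all the way to $s(p)$ when $n$ is large. Its slope is at least $l^{.0005}/C$ whenever its value is at most $2l$. Hence

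$$z(2l)\le z(l)+Cl^{.9995}$$

for each fixed $l\ge l_1$ and all large $n$, with $C$ independent of $l$.

Sum this inequality over $l=l_1,2l_1,4l_1,\dots$, and pass to a limit system centered at $z(l_1)$. In this system $c<0$ and $u(0)\ne0$, while $|u(x)|\le\exp(-x^{1.0004})$ for large $x$. Normalize so that $Z(\infty)=1$. Lemma 4.2 then gives $Z\equiv1$, contrary to $u(0)\neq0$. The claim is proved.

The claim and (3.5) show that $\ell\ge\kappa^2$ on $[s_1,s(p)]$ for large $n$. By (∗) and (7.2), $\ell$ is bounded at some point within a bounded distance of $s(p)$. This contradicts (7.3). Thus $u\not\equiv0$ in every limit system centered at $p$.

Next, $g\not\equiv0$. Otherwise (4.2) and the completeness of the normal family give $U\equiv0$, so that $\sqrt Z=A_1+A_2e^{-cx}$. Since $c<0$, Lemma 4.1(iii) forces $A_2=0$, and then $u\equiv0$.

The support of $\rho$ is nonempty and lies in the zero set of the entire function $g$. It therefore has no finite point of accumulation. The limit of $nR$ is $\frac14-pq\,g/w$, which is nonconstant and has maximum $\frac14$. This proves Theorem 2.2(ii).

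Finally, $u$ is not constant. For if it were, $g/w$ would be a constant vanishing on the support of $\rho$, and hence zero. Along the subsequence, $\sqrt n(\delta-p)$ tends in law to

$$\sqrt{pq}\,\{X_\infty+u(X_\infty)\},\qquad X_\infty\sim N(c,1).$$

The function $x+u(x)$ is continuous and nondecreasing. By comparison of quantiles, such a function of a normal variable is normal or degenerate only if it is affine. Since $u$ is bounded, this would make $u$ constant. So the limit law is not normal. Every subsequence contains one along which a limit system exists, and Theorem 2.1(ii) follows. ∎
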